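# Feedback Stackelberg-Nash equilibria from parametric games: a counterexample for constant parameters and a short proof for state-dependent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Mohapatra, Reddy and Zaccour on two-player difference games with quasi-hierarchical interactions, separable costs and inequality constraints. That theorem recovers a feedback Stackelberg-Nash (FSN) solution from a parametric game whose constant parameters satisfy complementarity conditions along its own trajectory. We show that it is false as stated: a scalar one-period linear-quadratic game meets its hypotheses and violates both of its conclusions. We then prove both conclusions for a corrected parametric game, in which the parameters solve the complementarity conditions at every reachable state and the actions remain admissible. The proof needs no additional hypothesis and no induction. For linear-quadratic games, an unconstrained game with affine parameters suffices near a trajectory, under strict complementarity, nonsingularity, continuity and convexity conditions.

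**Index Terms:** Difference games; feedback Stackelberg-Nash equilibrium; inequality constraints; complementarity problem.

## I. Introduction

In a dynamic game with feedback information, a player evaluates an action by the play that would follow it. Equilibrium strategies therefore depend on decisions at states that are never visited. Inequality constraints make these decisions hard to describe, because the binding constraints change with the state. This is the appeal of reducing a constrained game to an unconstrained one with finitely many parameters.

Mohapatra, Reddy and Zaccour [1] propose such a reduction for *quasi-hierarchical* games. In each period, a leader and a follower choose in turn the controls that move the state. They then choose simultaneously a second set of controls, which are subject to constraints. The main result, [1, Theorem IV.2], replaces the simultaneous controls and their multipliers by constant parameters. It asserts that if these parameters satisfy the Karush-Kuhn-Tucker (KKT) conditions along the resulting trajectory, then the parametric game reproduces the FSN strategies and values.

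Our objective was a simpler proof of this theorem at full strength. **We do not achieve it, because the theorem is false as stated.** Constant parameters discard the response of later simultaneous decisions to a deviation. We give a counterexample and then a short proof of a corrected statement.

### A. Related literature

The feedback Stackelberg solution is due to Simaan and Cruz [2]; see also [3, Chapter 7]. The parametric approach of [1] follows the treatment of constrained feedback Nash equilibria in [4], about which we make no claim. We know of no earlier counterexample to, or alternative proof of, [1, Theorem IV.2].

The dependence of feedback equilibria on the derivatives of later policies is well known. It is the strategic effect of investment studied by Brander and Spencer [5]. It also appears in the KKT conditions for constrained feedback Nash equilibria in [6] and for constrained feedback Stackelberg equilibria in [7]. These two papers are the closest antecedents of our Section V. The use of one affine law per active set is standard in multiparametric programming [8], and [6] uses active sets for linear-quadratic (LQ) games. For open-loop Stackelberg games, [9] obtains an exact reformulation that keeps the follower's complementarity conditions inside the leader's problem.

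### B. Contributions

We make three contributions. First, we disprove [1, Theorem IV.2], together with the two results deduced from it, [1, Proposition IV.1 and Theorem V.2].

Second, we prove the strategy and value identities of [1, Theorem IV.2], under its hypotheses, when the parameters are functions that solve the KKT conditions at every reachable state and the actions are kept admissible. The key step, cancellation of the multiplier terms by complementarity, already appears in [1]. Applying it at all states at once removes the backward induction and the need for uniqueness, rank and strict convexity conditions. It also gives the converse implication.

Third, we recover a finite-dimensional parametrization for LQ games. This result is local, and it requires strict complementarity, nonsingularity, continuity and convexity conditions.

Section II describes the game, and Section III states the solution concepts and the claim of [1]. Section IV contains the counterexample and the corrected theorem. Section V treats the LQ case, Section VI illustrates it, and Section VII concludes. No result of [1] is used in our proofs.

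**Notation:** A prime denotes transposition, and $t_+:=\max\{t,0\}$. Vector inequalities are componentwise. We write $0\le y\perp z\ge0$ when $y\ge0$, $z\ge0$ and $y'z=0$. For an index set $\alpha$, $[z]_\alpha$ and $[T]_{\alpha\alpha}$ are the corresponding subvector and principal submatrix.

## II. Preliminaries

### A. Dynamic game with inequality constraints

Let $\mathsf K=\{0,\dots,K\}$, $\mathsf K_l=\mathsf K\setminus\{K\}$ and $\mathsf K_r=\mathsf K\setminus\{0\}$. Player 1 leads and player 2 follows. At $k\in\mathsf K_l$ they choose $u_k=(u_k^1,u_k^2)\in\mathbb R^m$ in that order, and the state moves to
$$x_{k+1}=f_k(x_k,u_k),\qquad x_0\in\mathbb R^n\text{ given}.$$
At every $k\in\mathsf K$ they also choose $v_k=(v_k^1,v_k^2)$ simultaneously from $\mathsf V_k(x_k)$, where
$$\mathsf V_k(x):=\{v\ge0 : h_k^1(x,v)\ge0,\ h_k^2(x,v)\ge0\}.$$
The admissible sequential actions and the reachable sets are
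$$\mathsf U_k(x):=\{u:\mathsf V_{k+1}(f_k(x,u))\neq\emptyset\},$$
$$\mathsf X_0:=\{x_0\},\qquad \mathsf X_{k+1}:=\{f_k(x,u):x\in\mathsf X_k,\ u\in\mathsf U_k(x)\}.$$
Player $i$ minimizes the separable cost
$$J_i=\sum_{k\in\mathsf K_l}g^i_{u,k}(x_k,u_k)+\sum_{k\in\mathsf K}g^i_{v,k}(x_k,v_k).$$
Besides separability, the standing assumptions of [1] are the following.

**Assumption II.1.** The functions $f,g,h$ are continuously differentiable. For all $k\in\mathsf K$ and $x\in\mathsf X_k$:

1. $\mathsf V_k(x)$ is nonempty, convex and compact.
2. Each $\partial h_k^i/\partial v^i$ has full rank on $\mathsf V_k(x)$.
3. The map $v\mapsto(\nabla_{v^1}g^1_{v,k}(x,v),\nabla_{v^2}g^2_{v,k}(x,v))$ is strictly monotone.

Item 3 is Rosen's diagonal strict convexity [10]. Applied to points that differ only in $v^i$, it shows that $g^i_{v,k}$ is convex in $v^i$.

### B. Complementarity conditions

For $z=(v,\mu^1,\mu^2)\in\mathbb R^r$, define
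$$L_k^i(x,z):=g^i_{v,k}(x,v)-\mu^{i\prime}h_k^i(x,v).$$
The KKT conditions of the simultaneous stage form the problem $\mathrm{pCP}_k(x)$:
$$0\le\nabla_{v^i}L_k^i(x,z)\perp v^i\ge0,\qquad 0\le h_k^i(x,v)\perp\mu^i\ge0,\qquad i=1,2.\tag{1}$$

A *selection* is a family $\pi^\star$ of maps $\pi_k^\star=(\nu_k,\mu_k):\mathsf X_k\to\mathbb R^r$ such that $\pi_k^\star(x)$ solves $\mathrm{pCP}_k(x)$ for every $k\in\mathsf K$ and $x\in\mathsf X_k$.

## III. Feedback Stackelberg-Nash and parametric solutions

A profile $\gamma$ of feedback maps is *admissible* if $\gamma_k(x)\in\mathsf U_k(x)$ for all $k\in\mathsf K_l$ and $x\in\mathsf X_k$. Given state costs $\ell_k^i:\mathsf X_k\to\mathbb R$, its cost-to-go is
$$W_\ell^i(k,x):=\sum_{\tau=k}^{K-1}g^i_{u,\tau}(x_\tau,\gamma_\tau(x_\tau))+\sum_{\tau=k}^{K}\ell_\tau^i(x_\tau),\tag{2}$$
where $x_k=x$ and $x_{\tau+1}=f_\tau(x_\tau,\gamma_\tau(x_\tau))$. The *stage cost* of a leader action $a$ and a follower action $b$ is
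$$G_k^i(x,a,b):=g^i_{u,k}(x,a,b)+W^i_\ell(k+1,f_k(x,a,b)).\tag{3}$$

An admissible $\gamma$ is a *feedback Stackelberg solution for $\ell$* if the following hold at every $k\in\mathsf K_l$ and $x\in\mathsf X_k$:

- Whenever $\{b:(a,b)\in\mathsf U_k(x)\}$ is nonempty, $G_k^2(x,a,\cdot)$ has a unique minimizer $\mathsf R_k(x,a)$ on this set.
- Over all such $a$, the action $\gamma_k^1(x)$ minimizes the leader's *reduced cost* $G_k^1(x,a,\mathsf R_k(x,a))$.
- The follower plays $\gamma_k^2(x)=\mathsf R_k(x,\gamma_k^1(x))$.

**Definition III.1 (FSN solution).** A pair $(\gamma,\nu)$ is an FSN solution if:

1. For all $k\in\mathsf K$ and $x\in\mathsf X_k$, $\nu_k(x)\in\mathsf V_k(x)$, and no player $i$ can lower $g^i_{v,k}(x,\cdot)$ by a unilateral deviation within $\mathsf V_k(x)$.
2. $\gamma$ is a feedback Stackelberg solution for $\ell_k^i(x)=g^i_{v,k}(x,\nu_k(x))$.

The corresponding costs (2) are denoted by $W^i(k,x)$.

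This is [1, Definition III.1] written at each reachable state, after dropping the terms of $J_i$ that the decision in question does not affect. When $\nu$ comes from a selection, item 2 is the recursion [1, (20)]. Solvability of that recursion, and hence existence of a selection, is a hypothesis of [1, Theorem IV.2].

**Definition III.2 (Parametric solution).** A *parameter law* is a family $\pi$ of maps $\pi_k:\mathsf X_k\to\mathbb R^r$. A *parametric feedback Stackelberg* (pFS) solution $\xi(\cdot\,;\pi)$ is a feedback Stackelberg solution for $\ell_k^i(x)=L_k^i(x,\pi_k(x))$. The corresponding costs (2) are denoted by $W_p^i(k,x;\pi)$.

The *unrestricted* parametric game is obtained by replacing $\mathsf X_k$ with $\mathbb R^n$ and $\mathsf U_k(x)$ with $\mathbb R^m$. In [1], parametric strategies are defined to take admissible values, whereas the LQ formulas solve the unrestricted game. Our counterexamples cover both versions.

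The parameters in [1] are constant, $\pi_k\equiv p_k$. We call $p$ *consistent* if each $p_k$ solves $\mathrm{pCP}_k(x_k)$ along the trajectory generated by $\xi(\cdot\,;p)$. Then [1, Theorem IV.2] asserts in particular the following.

**Claim III.1.** *Let Assumption II.1 hold. Suppose that the FSN and pFS recursions are solvable, with follower stage costs strictly convex in $b$. If $p$ is consistent, with trajectory $(x_k)$, then some FSN solution satisfies*
$$\gamma_k(x_k)=\xi_k(x_k;p),\qquad W^i(k,x_k)=W_p^i(k,x_k;p).\tag{4}$$

## IV. Relation between the parametric and FSN solutions

### A. Constant parameters

**Example IV.1.** All variables are scalar, $K=1$, $x_0=0$ and $x_1=x_0+u_0^1+u_0^2$. The constraints are $0\le v_k^i\le2$, that is, $h_k^i=2-v^i$. The costs are
$$g^i_{u,0}=\tfrac12(u^i)^2,\qquad g^i_{v,0}=\tfrac12(v^i-1)^2,$$
$$g^1_{v,1}=-x+\tfrac12(v^1-1)^2,\qquad g^2_{v,1}=\tfrac12(v^2-x)^2.$$

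**Theorem IV.1.** *Example IV.1 satisfies the hypotheses of Claim III.1 and has exactly one consistent parameter $p$. Its unique FSN solution has $\gamma_0^1(0)=1$ and $W^1(0,0)=-\frac12$, whereas $\xi_0^1(0;p)=\frac12$ and $W_p^1(0,0;p)=-\frac38$. Hence both identities in (4) fail.*

*Proof.* We have $\mathsf V_k(x)=[0,2]^2$ and $\partial h_k^i/\partial v^i=-1$, and the map in item 3 of Assumption II.1 has the identity as its Jacobian. So Assumption II.1 holds. Moreover, $\mathsf U_0(0)=\mathbb R^2$.

Let $P$ be the projection onto $[0,2]$. The problem
$$0\le v-t+\mu\perp v\ge0,\qquad 0\le2-v\perp\mu\ge0$$
has the unique solution $v=P(t)$, $\mu=(t-2)_+$. Thus (1) gives $v_0^1=v_0^2=v_1^1=1$ with zero multipliers, and $v_1^2=P(x_1)$.

*FSN solution.* The terminal values are $W^1(1,x)=-x$ and $W^2(1,x)=\frac12(x-P(x))^2$. The latter is convex, with derivative $x-P(x)$. The follower's stage cost $\frac12b^2+W^2(1,a+b)$ is therefore strictly convex. Since $P(\frac12(a+P(a)))=P(a)$, its derivative vanishes at
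$$\mathsf R_0(0,a)=\tfrac12(P(a)-a).$$
The leader's reduced cost is $\frac12a^2-\frac12(a+P(a))$. It is positive for $a<0$. For $a\ge0$ it is at least $\frac12a^2-a\ge-\frac12$, and it equals $-\frac12$ exactly at $a=1$. Hence $\gamma_0(0)=(1,0)$ and $W^1(0,0)=-\frac12$.

*pFS solution.* Take any constant parameter, and let $w$ be its entry corresponding to $v_1^2$. The multiplier terms do not depend on the state. Up to additive constants, the stage costs are
$$\tfrac12a^2-(a+b)\qquad\text{and}\qquad\tfrac12b^2+\tfrac12(w-a-b)^2.$$
The second is strictly convex in $b$, with minimizer $b=\frac12(w-a)$. The leader then minimizes $\frac12a^2-\frac12(a+w)$. This gives $a=\frac12$ for every parameter, and $x_1=\frac14+\frac w2$.

Consistency requires $w=P(\frac14+\frac w2)$. The right side is a contraction in $w$, with fixed point $w=\frac12$, and (1) determines the other entries of $p$. Then $b=0$, $x_1=\frac12$, all multipliers vanish, and $W_p^1(0,0;p)=\frac18-\frac12=-\frac38$. ∎

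**Remark IV.1.** Since $\xi_0^1(0;p)=\frac12$ for every $p$, no other rule for choosing constant parameters repairs the claim. The example also disproves [1, Proposition IV.1 and Theorem V.2]. Up to additive constants, it belongs to the LQ class of [1, Section V], with $D_k=\mathbf I$, $\Upsilon_0^1=1$ and $\Upsilon_0^2=\frac12$ in the notation used there. The linear complementarity problem of that section is the consistency condition solved above.

**Remark IV.2.** The proof in [1] fails where it identifies the problems [1, (30)–(31)] with [1, (32)–(33)]. The parameters in the induction hypothesis [1, (28)] depend on $x_{k+1}$. They therefore vary with the actions in the first pair of problems, whereas they are fixed in the second.

Since [1, Definition II.2] writes the simultaneous decisions as vectors, one might try to rescue the claim by holding their later values fixed during a deviation. This departs from the recursion [1, (20)], and the next example shows that the claim would still fail.

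**Example IV.2.** In Example IV.1, replace the follower's terminal data by a capacity constraint and a fixed target:
$$h_1^2=x-v^2,\qquad g^2_{v,1}=\tfrac12(v^2-3)^2.$$
Then $\mathsf X_1=[0,\infty)$, and Assumption II.1 holds. Problem (1) gives $v_1^2=\min\{x,3\}$, with $\mu_1^2=(3-x)_+$ for $x>0$.

In the FSN recursion, the follower minimizes the strictly convex function $\frac12(x_1-a)^2+\frac12(3-x_1)_+^2$ over $x_1\ge0$. So $x_1=\max\{0,\frac{a+3}2,a\}$, and the leader's reduced cost is
$$\min\left\{\tfrac12a^2,\ \tfrac12a^2-\tfrac{a+3}2,\ \tfrac12a^2-a\right\}.$$
The three quadratics have minima $0$, $-\frac{13}8$ and $-\frac12$. Hence $\gamma_0(0)=(\frac12,\frac54)$.

Now fix a constant parameter whose entry for $\mu_1^2$ is $\theta\ge0$. Up to a constant, the follower minimizes $\frac12b^2-\theta(a+b)$. The reply is $b=\theta$ in the unrestricted game and $b=\max\{\theta,-a\}$ over admissible actions. In both cases the pFS actions are $(1,\theta)$. Consistency reads $\theta=(2-\theta)_+$, so $(a,b)=(1,1)$ and $v_1^2=x_1=2$. Again (4) fails.

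This outcome is not an equilibrium even if $v_1^2=2$ is held fixed:

- If deviations need only be admissible, the follower's best reply to $a=1$ is $b=0$.
- If deviations must keep $v_1^2=2$ feasible, the follower's reply is $b=(2-a)_+$. The leader then pays $-2$ at $a=0$, against $-\frac32$ at $a=1$. ∎

### B. State-dependent parameters

We now let the parameters follow the state. We first check the standard fact that (1) is sufficient for a Nash equilibrium, since the functions $h_k^i$ are not assumed concave.

**Lemma IV.1.** *Let Assumption II.1 hold and let $x\in\mathsf X_k$. If $(v,\mu)$ solves $\mathrm{pCP}_k(x)$, then $v$ satisfies item 1 of Definition III.1 at $(k,x)$.*

*Proof.* By (1), $v\in\mathsf V_k(x)$. Let $\tilde v\in\mathsf V_k(x)$ differ from $v$ only in block $i$, and put $d=\tilde v^i-v^i$. The segment from $v$ to $\tilde v$ lies in $\mathsf V_k(x)$. On it, $\mu^{i\prime}h_k^i$ is nonnegative and vanishes at $v$, so $d'\nabla_{v^i}(\mu^{i\prime}h_k^i)\ge0$ at $v$. By (1), also $d'\nabla_{v^i}L_k^i=\tilde v^{i\prime}\nabla_{v^i}L_k^i\ge0$. Adding these gives $d'\nabla_{v^i}g^i_{v,k}(x,v)\ge0$. Convexity in $v^i$ yields $g^i_{v,k}(x,\tilde v)\ge g^i_{v,k}(x,v)$. ∎

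The next theorem is the corrected form of [1, Theorem IV.2].

**Theorem IV.2.** *Let Assumption II.1 hold, and let $\pi^\star=(\nu,\mu)$ be a selection. An admissible profile $\gamma$ is a pFS solution for $\pi^\star$, in the sense of Definition III.2, if and only if $(\gamma,\nu)$ is an FSN solution. In that case,*
$$W^i(k,x)=W_p^i(k,x;\pi^\star)\qquad\text{for all }k\in\mathsf K,\ x\in\mathsf X_k,\ i=1,2.$$

*Proof.* By Lemma IV.1, $\nu$ satisfies item 1 of Definition III.1. By (1), $\mu_k^i(x)'h_k^i(x,\nu_k(x))=0$, and so
$$L_k^i(x,\pi_k^\star(x))=g^i_{v,k}(x,\nu_k(x))\qquad\text{for every }x\in\mathsf X_k.\tag{5}$$
Definition III.2 and item 2 of Definition III.1 thus use the same state costs. They give the same sums (2) and the same stage costs (3), and hence impose the same conditions on $\gamma$. ∎

**Remark IV.3.** From Assumption II.1, we used only differentiability, convexity of $\mathsf V_k(x)$, and convexity of $g^i_{v,k}$ in $v^i$. Strict convexity of the follower's stage cost serves only to secure a unique reply, which both solution concepts already require.

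**Remark IV.4.** We use a selection because the uniqueness stated in [1, Lemma IV.1] can fail under shared constraints, a phenomenon familiar from [10]. For $h^1=h^2=1-v^1-v^2$ and $g_v^i=\frac12(v^i-1)^2$, every $v\ge0$ with $v^1+v^2=1$ solves (1), with $\mu^i=1-v^i$.

The parameter in Theorem IV.2 is a function, so the theorem does not provide the finite-dimensional reduction sought in [1]. The next section gives a local substitute.

## V. Linear-quadratic case

Let $f_k$ and $h_k^i$ be affine, and let all costs be polynomials of degree at most two. The set $\{x:\mathsf V_k(x)\ne\emptyset\}$ is a projection of a polyhedron, so every $\mathsf U_k(x)$ is convex. Problem (1) takes the form
$$0\le y_k(x,z)\perp z\ge0,\qquad y_k(x,z):=T_kz+C_kx+q_k.$$
For $\alpha\subseteq\{1,\dots,r\}$ with $[T_k]_{\alpha\alpha}$ nonsingular, let $\pi_k^\alpha$ be the affine map given by
$$[\pi_k^\alpha(x)]_\alpha=-[T_k]_{\alpha\alpha}^{-1}[C_kx+q_k]_\alpha,$$
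with all other entries zero. The empty set is allowed and gives the zero map.

Fix a selection $\pi^\star=(\nu,\mu)$. We call $\bar x\in\mathsf X_k$ *regular of type $\alpha$* if:

- $\pi_k^\star$ is continuous at $\bar x$;
- $\bar z=\pi_k^\star(\bar x)$ has support $\alpha$ and satisfies $\bar z+y_k(\bar x,\bar z)>0$;
- $[T_k]_{\alpha\alpha}$ is nonsingular.

**Lemma V.1.** *If $\bar x\in\mathsf X_k$ is regular of type $\alpha$, it has an open neighborhood $O\subseteq\mathbb R^n$ such that $\mathsf V_k(x)\ne\emptyset$ on $O$ and $\pi_k^\star=\pi_k^\alpha$ on $O\cap\mathsf X_k$.*

*Proof.* For $x\in\mathsf X_k$ near $\bar x$, the vector $z=\pi_k^\star(x)$ is positive on $\alpha$, and $y_k(x,z)$ is positive off $\alpha$. By complementarity, $y_k(x,z)$ vanishes on $\alpha$ and $z$ vanishes off $\alpha$. Hence $z=\pi_k^\alpha(x)$.

In particular, $\pi_k^\alpha(\bar x)=\bar z$. The same strict inequalities therefore hold for $z=\pi_k^\alpha(x)$ at all $x\in\mathbb R^n$ near $\bar x$. This $z$ solves $\mathrm{pCP}_k(x)$, so $\mathsf V_k(x)\neq\emptyset$. ∎

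For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$, let $\mathrm{pLQDG}(\boldsymbol\alpha)$ be the unrestricted parametric game with the laws $\pi_k^{\alpha_k}$ for $k\in\mathsf K_r$ and the constant $\pi_0^\star(x_0)$ at $k=0$. Its state costs are quadratic. We write $\bar G_k^i$ for its stage costs and $\bar{\mathsf R}_k$ for its follower's reply.

**Assumption V.1.** At each step of the backward recursion for $\mathrm{pLQDG}(\boldsymbol\alpha)$, the follower's stage cost is strictly convex in $b$, and the leader's reduced cost is strictly convex in $a$.

Under this assumption, quadratic values at $k+1$ give an affine reply $\bar{\mathsf R}_k$, unique affine strategies $\xi_k$, and quadratic values $W_p^i(k,\cdot)$. This is the usual Riccati recursion.

**Theorem V.1.** *Let $(\gamma,\nu)$ be an FSN solution of the LQ game, with $\nu$ given by $\pi^\star$ and each $G_k^2(x,a,\cdot)$ convex on its admissible set. Let $\bar x_0=x_0$, let $\bar x_k\in\mathsf X_k$ be regular of type $\alpha_k$ for $k\in\mathsf K_r$, and let Assumption V.1 hold. Suppose that one of the following holds:*

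*(a) $(\bar x_k)$ is generated by $\gamma$, and each $\gamma_k^1$ is continuous at $\bar x_k$.*

*(b) $(\bar x_k)$ is generated by $\xi$, and the leader's reduced cost in the constrained game has only one local minimizer at every $k\in\mathsf K_l$ and $x\in\mathsf X_k$.*

*Then, for all $x\in\mathsf X_k$ near $\bar x_k$,*
$$\gamma_k(x)=\xi_k(x)\quad(k\in\mathsf K_l),\qquad W^i(k,x)=W_p^i(k,x)\quad(k\in\mathsf K).$$

*Proof.* By Lemma V.1 and (5), the state costs of the two games agree on $\mathsf X_k$ near $\bar x_k$, for every $k$. This proves the statement at $K$.

Suppose it holds at $k+1$. By Lemma V.1, there is an open $O\ni\bar x_{k+1}$ on which $\mathsf V_{k+1}$ is nonempty. Shrink $O$ so that the values at $k+1$ agree on $O\cap\mathsf X_{k+1}$. For $x\in\mathsf X_k$,
$$f_k(x,a,b)\in O\ \Longrightarrow\ (a,b)\in\mathsf U_k(x)\ \text{ and }\ G_k^i(x,a,b)=\bar G_k^i(x,a,b).\tag{6}$$

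The set $\Omega:=\{(x,a):f_k(x,a,\bar{\mathsf R}_k(x,a))\in O\}$ is open. Let $(x,a)\in\Omega$ with $x\in\mathsf X_k$. By (6), $\bar{\mathsf R}_k(x,a)$ is a local minimizer of $G_k^2(x,a,\cdot)$, and by convexity it is a global one. So $\mathsf R_k(x,a)=\bar{\mathsf R}_k(x,a)$, and the two reduced costs agree at $(x,a)$.

In case (a), (6) shows that $\gamma_k^2(\bar x_k)$ is a local minimizer of the strictly convex function $\bar G_k^2(\bar x_k,\gamma_k^1(\bar x_k),\cdot)$. It therefore equals $\bar{\mathsf R}_k(\bar x_k,\gamma_k^1(\bar x_k))$, so $(\bar x_k,\gamma_k^1(\bar x_k))\in\Omega$. By continuity, $(x,\gamma_k^1(x))\in\Omega$ for $x\in\mathsf X_k$ near $\bar x_k$. Then $\gamma_k^1(x)$ is a local minimizer of the strictly convex parametric reduced cost, so it equals $\xi_k^1(x)$.

In case (b), $(\bar x_k,\xi_k^1(\bar x_k))\in\Omega$ by definition. Since $\xi_k^1$ is affine, $(x,\xi_k^1(x))\in\Omega$ for $x\in\mathsf X_k$ near $\bar x_k$. Then $\xi_k^1(x)$ is a local minimizer of the reduced cost of the constrained game, so it equals $\gamma_k^1(x)$.

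In both cases the leader's actions coincide, at a point of $\Omega$. The replies and the stage costs then coincide as well. Adding the equal state costs gives $W^i(k,x)=W_p^i(k,x)$. ∎

**Remark V.1.** Case (a) places every FSN trajectory that meets its hypotheses among at most $2^{rK}$ candidates, each obtained from one Riccati recursion. Case (b) is a sufficient condition for a candidate to be the trajectory of a given FSN solution. Neither case asserts existence, and neither covers trajectories at which strict complementarity fails.

**Remark V.2.** Constant parameters do suffice in one special case. In case (a), suppose that the $v$-part of each $\pi_k^{\alpha_k}$ is a constant $\bar v_k$, and put $p_k=\pi_k^\star(\bar x_k)$. The constraints indexed by $\alpha_k$ vanish at $(x,\bar v_k)$ for all $x$, and the remaining multipliers are zero. Thus $p_k$ and $\pi_k^{\alpha_k}$ both give the state costs $g^i_{v,k}(x,\bar v_k)$. By Theorem V.1, $p$ is consistent for the unrestricted game and (4) holds along $(\bar x_k)$.

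## VI. Numerical illustration

We apply Section V to the two examples, writing $z=(v^1,v^2,\mu^1,\mu^2)$.

In Example IV.1, the FSN state $x_1=1$ is regular, with affine law $(1,x,0,0)$. The parametric terminal costs are $-x$ and $0$. The follower replies $b=0$, and the leader chooses $a=1$.

In Example IV.2, the FSN state $x_1=\frac74$ is regular, with affine law $(1,x,0,3-x)$. The terminal costs are $-x$ and $\frac12(x-3)^2$. The follower replies $b=\frac12(3-a)$, and the leader chooses $a=\frac12$.

In both examples the affine law recovers the FSN solution computed in Section IV; see Table I.

**Table I.** Outcomes under constant and affine parameters.

| Example | Parameters | $u_0^1$ | $u_0^2$ | $x_1$ | $J_1$ |
|---|---|---|---|---|---|
| IV.1 | constant, consistent | $1/2$ | $0$ | $1/2$ | $-3/8$ |
| IV.1 | affine (equals FSN) | $1$ | $0$ | $1$ | $-1/2$ |
| IV.2 | constant, consistent | $1$ | $1$ | $2$ | $-3/2$ |
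| IV.2 | affine (equals FSN) | $1/2$ | $5/4$ | $7/4$ | $-13/8$ |

The distinction also matters in the duopoly of [1, Section VI]. There, firm $i$ has unit cost $e^i=c^i-\kappa^iX^i$, where $X^i$ is its stock of knowledge and $\kappa^i$ its learning parameter. The price is $\bar A-\bar B(v^1+v^2)$. At an interior Cournot equilibrium,
$$v^i=\frac{\bar A-2e^i+e^j}{3\bar B},\qquad j\ne i,$$
and production cost net of revenue equals $-\bar B(v^i)^2$. Its derivative in $X^i$ is $-\frac43\kappa^iv^i$, whereas constant parameters give $-\kappa^iv^i$. The missing term is the strategic effect of [5]. We have not recomputed the trajectories reported in [1].

## VII. Conclusions

We showed that consistent constant parameters need not yield an FSN solution, even in a scalar one-period LQ game. The main theorem of [1] therefore cannot be proved as stated. Its two identities do hold when the parameters solve the complementarity problem at every reachable state and the actions remain admissible, and they then follow from the single identity (5). For LQ games, affine parameters suffice near regular trajectories under the conditions of Theorem V.1.

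We leave open how to compute FSN solutions efficiently when strict complementarity fails or the leader's reduced cost has several local minimizers.
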